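\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Remark}{Remark}[Proposition]
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the closed form for entropic transportation between Gaussian laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the closed form for entropic optimal transport between Gaussian laws. A linear symmetry of the problem turns any two nondegenerate Gaussians into a law and its convolution with a Gaussian kernel, and for such a pair the optimal coupling just adds the noise. The same argument gives the entropic Gelbrich bound and the regularized barycenter of Gaussians.
\end{abstract}

\section{Introduction.}

Since the work of Cuturi \cite{Cuturi}, transportation costs in statistics are often computed with an entropic penalty. Among the couplings $\pi$ of two probabilities on $\mathbb{R}^d$ one minimizes
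$$\int \|x-y\|^2d\pi(x,y)+\varepsilon H(\pi),$$
where $H$ is the negative differential entropy and $\varepsilon>0$. Gaussian marginals are the basic case with an explicit answer. The main theorem of del Barrio and Loubes \cite[Theorem 2.2]{dBL} gives both the optimal coupling and the optimal value. Equivalent formulas were found independently in \cite{Janati} and \cite{Mallasto}, and earlier versions appear in matching theory \cite{BG} and stochastic control \cite{CGP}.
\vskip .1in
The proofs we know follow one of two routes. The first looks for quadratic dual potentials. These come from the Schr\"odinger system in \cite{Mallasto} and from the fixed point of Sinkhorn's iteration in \cite{Janati}. In \cite{dBL} a candidate $2d\times 2d$ covariance matrix is built from a Riccati equation, shown to be positive definite and inverted, and the potentials are read from the inverse. Riccati equations are also the main tool of \cite{ADM}, where the coupling is described as a linear map plus Gaussian noise. The second route uses the maximum entropy property to restrict the problem to Gaussian couplings. It then solves a log-determinant program over cross-covariances, through singular values or matrix calculus. Short proofs of this kind are given in \cite[Appendix F]{Le} and \cite[Proposition 9.26]{Peyre}, and the method extends to Hilbert spaces \cite{Minh,Yun,GP}.
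\vskip .1in
Our proof rests on a symmetry. For positive definite $X$, the map
$$(x,y)\mapsto (X^{1/2}x,\,X^{-1/2}y)$$
preserves Lebesgue measure and the product $x\cdot y$, so on the couplings of two given laws it changes the objective by a constant. We choose $X$ so that the new covariance matrices differ by $\frac\varepsilon2I_d$. The second law is then the first plus independent noise, and the objective is, up to a constant, $\varepsilon$ times the Kullback--Leibler divergence from the coupling that adds this noise. Nothing is left to optimize.
\vskip .1in
The ingredients have precedents. For $\varepsilon=0$ this substitution underlies the inequality $2x\cdot y\leq x^TXx+y^TX^{-1}y$ and the variational formula for the Bures--Wasserstein distance (see \cite{BJL}). The optimality of additive noise is observed in \cite[Theorem 2.4]{dBL}. Writing the excess cost of a coupling as a divergence goes back to Csisz\'ar \cite{Csiszar}. The closest argument to ours is the proof of \cite[Theorem 2.3]{dBL}, which reaches such an identity after the potentials have been computed. What we add is that the additive case already contains the general one. None of these results is assumed below.
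\vskip .1in
The note contains the following.
\begin{itemize}
\item We prove the closed form in full, with existence and uniqueness of the minimizer among all couplings (Theorem \ref{main}). The tools are matrix square roots, a linear change of variables and the nonnegativity of the divergence.
\item The same computation gives the entropic Gelbrich bound of \cite{dBL} with its equality case (Theorem \ref{gelbrich}).
\item As an application, we obtain the regularized barycenter of Gaussian laws, which is stated without proof in the June 2020 version of \cite{dBL} (Theorem \ref{barycenter}).
\end{itemize}

\section{Regularized transport between Gaussian laws.}

Fix $\varepsilon>0$. For probabilities $P,Q$ on $\mathbb{R}^d$ with finite second moments, let $\Pi(P,Q)$ be the set of their couplings and put
$$\mathcal{W}^2_{2,\varepsilon}(P,Q)=\inf_{\pi\in\Pi(P,Q)}I_\varepsilon[\pi],\qquad I_\varepsilon[\pi]=\int\|x-y\|^2d\pi(x,y)+\varepsilon H(\pi).$$
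Here $H(\pi)=\int r\log r$ if $\pi$ has a Lebesgue density $r$, and $H(\pi)=+\infty$ otherwise. Positive definite matrices are understood to be symmetric, and $|A|$ is the determinant of $A$.

The Kullback--Leibler divergence is $K(\rho|\gamma)=\int\log\frac{d\rho}{d\gamma}\,d\rho$ if $\rho\ll\gamma$, and $+\infty$ otherwise. By Jensen's inequality it is nonnegative and vanishes only for $\rho=\gamma$. If $\gamma$ has a Gaussian density $g$ and $\rho$ has finite second moments, then $\log g$ is $\rho$-integrable and
\begin{equation}\label{HK}
H(\rho)=K(\rho|\gamma)+\int\log g\,d\rho .
\end{equation}
In particular $I_\varepsilon$ is well defined, with values in $(-\infty,+\infty]$.

The closed form involves one matrix. We introduce it as in \cite{dBL}, by completing a square.

\begin{Proposition}\label{matrix}
For positive definite $\Sigma_1,\Sigma_2$, the equation
\begin{equation}\label{riccati}
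X\Sigma_1X+\tfrac\varepsilon2X=\Sigma_2
\end{equation}
has exactly one positive definite solution, namely
$$X_\varepsilon=\Sigma_1^{-1/2}\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}+(\tfrac\varepsilon4)^2I_d\big)^{1/2}\Sigma_1^{-1/2}-\tfrac\varepsilon4\Sigma_1^{-1}.$$
\end{Proposition}

\noindent
\textbf{Proof.} In terms of $A=\Sigma_1^{1/2}X\Sigma_1^{1/2}$ the equation reads
$$(A+\tfrac\varepsilon4I_d)^2=\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}+(\tfrac\varepsilon4)^2I_d.$$
The right-hand side has a unique positive definite square root, and the eigenvalues of that root exceed $\frac\varepsilon4$.\hfill$\Box$

\begin{Theorem}\label{main}
Let $P=N(\mu_1,\Sigma_1)$ and $Q=N(\mu_2,\Sigma_2)$, with $\Sigma_1,\Sigma_2$ positive definite. Then
$$\pi_0=N\left(\begin{bmatrix}\mu_1\\ \mu_2\end{bmatrix},\begin{bmatrix}\Sigma_1&\Sigma_1X_\varepsilon\\ X_\varepsilon\Sigma_1&\Sigma_2\end{bmatrix}\right)$$
is a nondegenerate Gaussian law and the unique minimizer of $I_\varepsilon$ on $\Pi(P,Q)$. The minimal value $\mathcal{W}^2_{2,\varepsilon}(P,Q)$ equals
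\begin{equation}\label{value}
\begin{split}
w_\varepsilon={}&\|\mu_1-\mu_2\|^2+\Tr(\Sigma_1)+\Tr(\Sigma_2)-2\Tr(\Sigma_1X_\varepsilon)\\
&-\tfrac\varepsilon2\log\big((2\pi e)^{2d}(\tfrac\varepsilon2)^d|\Sigma_1X_\varepsilon|\big).
\end{split}
\end{equation}
\end{Theorem}

\noindent
\textbf{Proof.} Let $X$ be positive definite. For $\pi\in\Pi(P,Q)$, let $\rho$ be the image of $\pi$ under
$$T(x,y)=\big(X^{1/2}(x-\mu_1),\,X^{-1/2}(y-\mu_2)\big)=(u,v).$$
The marginals of $\rho$ are centered, with covariances $S=X^{1/2}\Sigma_1X^{1/2}$ and $S'=X^{-1/2}\Sigma_2X^{-1/2}$. Since $T$ has Jacobian one, $H(\rho)=H(\pi)$. Since $u\cdot v=(x-\mu_1)\cdot(y-\mu_2)$, the two quadratic costs have the same cross term. Hence
\begin{equation}\label{symmetry}
I_\varepsilon[\pi]=I_\varepsilon[\rho]+\|\mu_1-\mu_2\|^2+\Tr(\Sigma_1+\Sigma_2-S-S').
\end{equation}

Let $\gamma_S$ be the law of $(U,U+Z)$, where $U\sim N(0,S)$ and $Z\sim N(0,\frac\varepsilon2I_d)$ are independent. Its density $g$ is that of $U$ at $u$ times that of $Z$ at $v-u$, so
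$$-\varepsilon\log g(u,v)=\|u-v\|^2+\tfrac\varepsilon2u^TS^{-1}u+\tfrac\varepsilon2\log\big((2\pi)^{2d}(\tfrac\varepsilon2)^d|S|\big).$$
As $\int u^TS^{-1}u\,d\rho=d$, identity (\ref{HK}) becomes
\begin{equation}\label{noise}
I_\varepsilon[\rho]=\varepsilon K(\rho|\gamma_S)+\tfrac{\varepsilon d}2-\tfrac\varepsilon2\log\big((2\pi e)^{2d}(\tfrac\varepsilon2)^d|S|\big).
\end{equation}

Now take $X=X_\varepsilon$. Equation (\ref{riccati}) says exactly that $S'=S+\frac\varepsilon2I_d$, the covariance of $U+Z$. Therefore the nondegenerate Gaussian vector $T^{-1}(U,U+Z)$ has marginals $P$ and $Q$. Its cross-covariance is $X^{-1/2}SX^{1/2}=\Sigma_1X$, so its law is $\pi_0$. Finally, $\Tr(S+S')=2\Tr(\Sigma_1X)+\frac{\varepsilon d}2$ and $|S|=|\Sigma_1X|$, so (\ref{symmetry}) and (\ref{noise}) give
\begin{equation}\label{gap}
I_\varepsilon[\pi]=w_\varepsilon+\varepsilon K(\rho|\gamma_S).
\end{equation}
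The last term is nonnegative, and it vanishes if and only if $\rho=\gamma_S$, that is, $\pi=\pi_0$.\hfill$\Box$

\bigskip
This completes the proof of the closed form. Compared with the first route of the Introduction, it dispenses with the potentials and with all Schur complement computations for the block covariance matrix (positivity, inverse and determinant). Compared with the second, it needs no reduction to Gaussian couplings, no description of the admissible cross-covariances and no optimization over them. It also explains where (\ref{riccati}) comes from: it is the condition for the second marginal to be, in the new coordinates, the convolution of the first with $N(0,\frac\varepsilon2I_d)$.

\begin{Remark}
In \cite{Janati,Mallasto} the penalty is $K(\pi|P\otimes Q)=H(\pi)-H(P)-H(Q)$. The minimizer is again $\pi_0$, and $\frac\varepsilon2\log((2\pi e)^{2d}|\Sigma_1\Sigma_2|)$ is added to the value. Since $\Sigma_2=X_\varepsilon(\Sigma_1X_\varepsilon+\frac\varepsilon2I_d)$, the result is
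$$\|\mu_1-\mu_2\|^2+\Tr(\Sigma_1+\Sigma_2-2\Sigma_1X_\varepsilon)+\tfrac\varepsilon2\log\big|I_d+\tfrac2\varepsilon\Sigma_1X_\varepsilon\big|.$$
\end{Remark}

\bigskip
Identities (\ref{symmetry}) and (\ref{noise}) use only the means and covariances of $P$ and $Q$. They hold for non-Gaussian marginals, for every positive definite $X$, and even for singular $\Sigma_2$. In the rest of the note we combine them with the data processing inequality \cite{KL}: $K(\rho|\gamma)$ does not increase when $\rho$ and $\gamma$ are replaced by their images under the same measurable map. A first consequence is the entropic version \cite[Theorem 2.3]{dBL} of Gelbrich's bound \cite{Gelbrich}.

\begin{Theorem}\label{gelbrich}
Let $P,Q$ have means $\mu_1,\mu_2$ and positive definite covariances $\Sigma_1,\Sigma_2$, and write $N_i=N(\mu_i,\Sigma_i)$. With $w_\varepsilon$ as in (\ref{value}),
$$\mathcal{W}^2_{2,\varepsilon}(P,Q)\geq w_\varepsilon+\varepsilon\max\{K(P|N_1),K(Q|N_2)\}.$$
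In particular, $\mathcal{W}^2_{2,\varepsilon}(P,Q)=w_\varepsilon$ exactly when both laws are Gaussian.
\end{Theorem}

\noindent
\textbf{Proof.} Identity (\ref{gap}) still holds on $\Pi(P,Q)$. The two components of $T^{-1}$ send $\rho$ to $P$ and $Q$, and they send $\gamma_S$ to $N_1$ and $N_2$. Data processing gives the bound, and so equality with $w_\varepsilon$ forces $P=N_1$ and $Q=N_2$. The converse is Theorem \ref{main}.\hfill$\Box$

\section{Regularized barycenters of Gaussian laws.}

Let $P_i=N(\mu_i,\Sigma_i)$, $i=1,\ldots,k$, with $\Sigma_i$ positive definite, and let $\lambda_i>0$ be weights with sum one. A regularized barycenter is a probability $Q$ that minimizes
$$V_\varepsilon(Q)=\sum_{i=1}^k\lambda_i\mathcal{W}^2_{2,\varepsilon}(P_i,Q).$$
If $Q$ has infinite second moment, all its couplings with $P_i$ have infinite quadratic cost and we set $V_\varepsilon(Q)=+\infty$. Related problems are treated in \cite{Mallasto} for Gaussian $Q$, and in \cite{Janati} for the debiased cost and sub-Gaussian $Q$. See \cite{Chizat} for a general theory.

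We apply the symmetry to each pair $(P_i,Q)$, with matrices $X_i$ such that $\sum_i\lambda_iX_i^{-1}=I_d$. The covariance of $Q$ then drops out of the sum. This condition is the quadratic case of the usual dual constraint for barycenters \cite{AC}, which is also the starting point of an unfinished sketch in the source file of \cite{dBL}. The next result provides the matrices. Its existence part is obtained in \cite[Proposition 3.1]{dBL} from Brouwer's theorem.

\begin{Proposition}\label{existence}
For positive definite $\Sigma$, let $X_i(\Sigma)$ be the positive definite solution of $X\Sigma_iX+\frac\varepsilon2X=\Sigma$. The equation
\begin{equation}\label{bareq}
\sum_{i=1}^k\lambda_i\Big(\Sigma^{-1/2}\big(\Sigma^{1/2}\Sigma_i\Sigma^{1/2}+(\tfrac\varepsilon4)^2I_d\big)^{1/2}\Sigma^{-1/2}+\tfrac\varepsilon4\Sigma^{-1}\Big)=I_d
\end{equation}
is equivalent to $\sum_i\lambda_iX_i(\Sigma)^{-1}=I_d$, and it has a positive definite solution.
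\end{Proposition}

\noindent
\textbf{Proof.} The positive definite matrix $B=\Sigma^{1/2}X_i(\Sigma)^{-1}\Sigma^{1/2}$ satisfies $B^2-\frac\varepsilon2B=\Sigma^{1/2}\Sigma_i\Sigma^{1/2}$. Its eigenvalues therefore exceed $\frac\varepsilon2$, and
$$B-\tfrac\varepsilon4I_d=\big(\Sigma^{1/2}\Sigma_i\Sigma^{1/2}+(\tfrac\varepsilon4)^2I_d\big)^{1/2}.$$
Thus the matrix multiplying $\lambda_i$ in (\ref{bareq}) is $X_i(\Sigma)^{-1}$.

For existence, minimize
$$F(Y_1,\ldots,Y_k)=\sum_{i=1}^k\lambda_i\big(\Tr(\Sigma_iY_i^{-1})-\tfrac\varepsilon2\log|Y_i|\big)$$
over positive definite $Y_i$ with $\sum_i\lambda_iY_i=I_d$. This set is nonempty and bounded, and $F\to+\infty$ on it when the least eigenvalue of some $Y_i$ tends to zero. So the minimum is attained. At a minimizer put $C_i=Y_i^{-1}\Sigma_iY_i^{-1}+\frac\varepsilon2Y_i^{-1}$. For $i\neq j$ and symmetric $E$, replace $Y_i,Y_j$ by $Y_i+tE/\lambda_i$, $Y_j-tE/\lambda_j$. The derivative of $F$ at $t=0$ is $\Tr((C_j-C_i)E)$ and must vanish. Hence all the $C_i$ equal one positive definite matrix $\Sigma$. Then $Y_i=X_i(\Sigma)^{-1}$, and $\Sigma$ solves (\ref{bareq}).\hfill$\Box$

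\begin{Theorem}\label{barycenter}
Equation (\ref{bareq}) has only one positive definite solution $\Sigma_0$. With $\mu_0=\sum_i\lambda_i\mu_i$, the law $\bar P=N(\mu_0,\Sigma_0)$ is the unique regularized barycenter. Moreover, if $Q$ has finite second moment and mean $m$, then
\begin{equation}\label{bargap}
V_\varepsilon(Q)\geq V_\varepsilon(\bar P)+\|m-\mu_0\|^2+\varepsilon K(Q|N(m,\Sigma_0)).
\end{equation}
\end{Theorem}

\noindent
\textbf{Proof.} Let $\Sigma_0$ be any positive definite solution, and put $X_i=X_i(\Sigma_0)$ and $S_i=X_i^{1/2}\Sigma_iX_i^{1/2}$. Let $C$ be the covariance of $Q$. For $\pi_i\in\Pi(P_i,Q)$, identities (\ref{symmetry}) and (\ref{noise}) with $X=X_i$ give
$$I_\varepsilon[\pi_i]=a_i+\|\mu_i-m\|^2+\Tr\big((I_d-X_i^{-1})C\big)+\varepsilon K(\rho_i|\gamma_{S_i}),$$
where $\rho_i$ is the transformed coupling and the constant $a_i$ depends on neither $Q$ nor $\pi_i$. The map $(u,v)\mapsto m+X_i^{1/2}v$ sends $\rho_i$ to $Q$ and $\gamma_{S_i}$ to $N(m,\Sigma_0)$, so the divergence is at least $K(Q|N(m,\Sigma_0))$. Take the infimum over each $\pi_i$ and sum with weights $\lambda_i$. The traces cancel by Proposition \ref{existence}, leaving
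$$V_\varepsilon(Q)\geq\sum_{i=1}^k\lambda_i\big(a_i+\|\mu_i-\mu_0\|^2\big)+\|m-\mu_0\|^2+\varepsilon K(Q|N(m,\Sigma_0)).$$
For $Q=\bar P$ the couplings of Theorem \ref{main} have $\rho_i=\gamma_{S_i}$, so the sum over $i$ equals $V_\varepsilon(\bar P)$. This proves (\ref{bargap}), and $\bar P$ is the only minimizer. Every positive definite solution of (\ref{bareq}) is thus the covariance of this minimizer, so the solution is unique.\hfill$\Box$

\end{document}
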